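# Worst-case behaviour of the edge-switching heuristic for the mini-max spanning forest problem

Claude

*Autonomous unpublished manuscript*

### Abstract

Yamada, Takahashi and Kataoka gave a local search heuristic for the mini-max spanning forest problem with two roots. It stops after $O(W)$ iterations, where $W$ is the total edge weight. We show that on general weighted graphs this bound is tight up to a polylogarithmic factor. There are instances on which the heuristic makes $\Omega(W/\log^7W)$ iterations, exponentially many in the number of nodes, from both proposed initial forests and for every choice of improving moves. We also prove that, for every fixed small $\varepsilon>0$, it is PSPACE-hard to tell whether the heuristic ends at no more than $1+\varepsilon$ times the optimum or at no less than $2-\varepsilon$ times the optimum. The factor 2 is best possible.

**Keywords:** Spanning forest; Mini-max problem; Local search; Computational complexity

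## 1. Introduction

Suppose that two depots share the upkeep of a network, and that a planner evens out their loads by handing one branch at a time from the busier depot to the other. Each handover is easy to evaluate. The planner would like to know how long the process can last, and whether its outcome can be foreseen.

The underlying model is the *mini-max spanning forest problem* (MMSFP) with two roots. We are given a connected simple graph $G=(V,E)$ with positive integer edge weights of total $W$, and two root nodes. A *spanning forest* $F=(T_1,T_2)$ consists of two disjoint trees that cover $V$ and contain one root each. Its *value* is $w(F)=\max\{w(T_1),w(T_2)\}$, and $w^*$ denotes the least possible value.

Yamada, Takahashi and Kataoka [11] proved MMSFP NP-hard and proposed a heuristic that stops after $O(W)$ iterations. In their experiments it averaged fewer than twenty steps, on graphs of up to 1000 nodes. Exact algorithms followed [3,6,12]. For the unrooted problem with two trees, a minimum spanning tree gives ratio 2 [4], and ratio $7/4$ is now known [8]. We know of no earlier superpolynomial lower bound for the heuristic.

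The closest results concern scheduling on two identical machines, which is a special case of MMSFP. There, moving single jobs converges in $O(n^2)$ steps for $n$ jobs [2], and allowing swaps gives $O(n^4)$ steps [9]. With three jobs per move, one exponentially long improving sequence from a chosen start is known [9].

We prove that the heuristic can need $\Omega(W/\log^7W)$ iterations from its own initial forests, however its moves are selected. We also prove that predicting its final value within a constant factor below 2 is PSPACE-hard, while one minimum spanning tree predicts it within a factor 2. Our graphs are not required to be planar or metric.

Hardness of predicting a local search goes back to [7,10], and the use of iterated circuits follows work on the simplex method [1,5]. The simulation of a circuit by edge switchings is the new part.

## 2. The heuristic and its error bound

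For a non-root node $u$, let $F_u$ be the subtree of $F$ consisting of $u$ and its descendants. An edge $uv$ joining the two trees is a *cut edge*. *Switching* $u$ along $uv$ replaces the edge from $u$ to its parent by $uv$. Call $w(F_u)+w(uv)$ the *cost* of the switching, and $|w(T_1)-w(T_2)|$ the *gap*. A switching lowers the value exactly when $u$ lies in the heavier tree and

$$\text{cost}<\text{gap}.\tag{1}$$

*Re-optimization* replaces each tree by a minimum spanning tree of the subgraph induced by its nodes.

**Heuristic algorithm** [11]

*Step 1.* Construct an initial forest.

*Step 2.* As long as improving switchings exist, perform one of them.

*Step 3.* Re-optimize. Return to Step 2 if the forest has changed, and stop otherwise.

Two initial forests are proposed in [11]. The *Prim start* is a minimum spanning tree of the graph $G_0$ obtained by identifying the roots. The *greedy start* grows the trees from the roots, each time attaching a new node so that the resulting value is least. A *run* is an execution with arbitrary choices in Step 2. An *iteration* is one switching or one re-optimization.

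Let $2L$ be the weight of a minimum spanning tree of $G_0$. The error bound of [11] rests on the inequality $L\le w^*$.

**Lemma 1.** *From either start, the final value lies between $L$ and $2L$.*

**Proof.** The value never increases, and the Prim start has value at most $2L$. A greedy step raises the value by at most the least weight $\gamma$ of an edge leaving the set of nodes already spanned.

For an integer $\lambda\ge0$, let the edges of $G_0$ of weight at most $\lambda$ form $\kappa_\lambda$ components. If $\gamma>\lambda$, the spanned set is a union of these components, and the step enters a new one. So at most $\kappa_\lambda-1$ steps have $\gamma>\lambda$. The greedy value is therefore at most $\sum_\lambda(\kappa_\lambda-1)=2L$. ∎

We use two conventions. To give a node *mass* $\omega$ is to attach a pendant edge of weight $\omega$ to it. This edge always stays with the node, and we ignore it when speaking of leaves and children.

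We also allow weight 0, and break ties by a linear order of the edges, which is arbitrary where not specified. To obtain a proper instance, put $Q=|E|^2+1$, add $i/Q$ to the weight of the $i$th edge, and multiply all weights by $Q$. The added terms sum to less than 1. Hence every strict inequality between the weights of two edge sets is preserved, and all minimum spanning trees become unique. Weights below are the unperturbed ones, and we apply (1) only when cost and gap differ.

## 3. Computing with preference lists

We start from the following problem.

**CIRCUIT ITERATION.** *Given a Boolean circuit $\Phi:\{0,1\}^n\to\{0,1\}^n$ and $\sigma\in\{0,1\}^n$, is the first bit of $\Phi^{2^n}(\sigma)$ equal to 1?*

It is PSPACE-complete (cf. [1,5]): let $\Phi$ be the step function of a polynomial-space machine whose halting configurations are fixed points, with the first bit marking acceptance.

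Take a finite set of *relays*. A *client* has an ordered list of relays and a nonnegative integer *price*. A *program* consists of an odd number $K\ge5$ and *batches* $B_0,\dots,B_{K+3}$ of $m$ clients each. It has distinct special relays $c_0,\dots,c_{K+3}$, called *keys*, and one more special relay $g$. Put $B_{k+K}=B_k$ and $c_{k+K}=c_k$ for $k\ge4$. We require the following.

- Every list in $B_k$ begins with $c_k$.
- The last client of $B_k$ has list $(c_k,c_{k+1})$ and price 0.
- Keys occur nowhere else, and $g$ occurs only in the batch $B_{K+2}$.

Let $S_{-1}=\{c_0\}$. In *stage* $k=0,1,\dots$, each client of $B_k$ chooses the first relay on its list that is not in $S_{k-1}$. If there is none, it pays its price. Several clients may choose the same relay. Let $S_k$ be the set of chosen relays and $P_k$ the total payment. Then $S_k\cap S_{k-1}=\emptyset$, and by induction the only key in $S_k$ is $c_{k+1}$.

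Put $X=2^n+1$ and $k^*=2^nK+3$.

**Lemma 2.** *From $(\Phi,\sigma)$ one can construct in polynomial time a program with prices at most $3X$ such that:*

(i) *$P_0=P_1=3X$, and $P_k=X-\lfloor(k-2)/K\rfloor$ for $2\le k<k^*$;*

(ii) *$P_{k^*}=0$ if the answer is 'yes', and $P_{k^*}=1$ otherwise;*

(iii) *the first $k$ with $g\in S_k$ is $k^*-1$.*

*If $\Phi$ is the identity circuit, then $K=O(1)$, $m=O(n)$, and there are $O(n)$ relays.*

**Proof.** Regard a relay $f$ as true after stage $k$ if $f\in S_k$. We use three kinds of client in $B_k$.

- *AND.* The list is $(c_k,f_1,\dots,f_j,f)$ and the price is 0, where $f$ occurs in no other list of this batch or the preceding one. Then $f$ becomes the conjunction of $f_1,\dots,f_j$. This includes copying ($j=1$) and the constant true ($j=0$).
- *NOT.* The list is $(c_k,f)$ and the price is 0. Then $f$ is negated in place, whatever the other clients do.
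- *Payment.* The list is $(c_k,f)$ and the price is $2^i$. The client pays exactly when $f$ was true. Thus a batch can pay any number stored in binary after the preceding stage.

Build a layered circuit with inputs a counter $x$ and a string $\tau$. Its first $K-2$ layers carry $x$ along and compute

$$x-1,\qquad \Phi(\tau),\qquad [x=2],\qquad x'=x-1-[x=2\text{ and }\Phi(\tau)_1=1],$$

where brackets denote truth values. The last two layers consist of copies, and the output is $(x-1,\Phi(\tau))$. By inserting copies, we make $K$ odd and at least 5, and ensure that no NOT gate reads another NOT gate.

Realize the layers by $B_4,\dots,B_{K+3}$, with a new relay for each AND gate, and identify the output relays with the input relays. Each gate relay occurs in at most three cyclically consecutive batches of this cycle, starting with its own. So the condition on AND clients holds.

Let the first $K-2$ of these batches pay $x$. Let $B_{K+2}$ pay $x-1$ and copy $[x=2]$ to $g$. Let $B_{K+3}$ pay $x'$.

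The batches $B_0,\dots,B_3$ pay $3X,3X,X,X$ through clients with list $(c_k)$. Constants in $B_3$ set the input to $(X,\sigma)$. Finally, pad the batches to equal size with clients of list $(c_k)$ and price 0, and append the required last clients.

In the first $2^n$ passes through the cycle, the counter takes the values $X,X-1,\dots,2$. This gives (i)–(iii).

A bit of $x-1$ differs from the same bit of $x$ exactly when all lower bits of $x$ vanish. Our AND gates have unbounded fan-in, so constant depth and $O(n)$ gates suffice when $\Phi$ is the identity. ∎

## 4. A graph that executes a program

We turn the program of Lemma 2 into a graph $H$ with roots $a$ and $b$. Heavy nodes, called *cars*, will cross between the trees in a fixed order, and each crossing will lower the value by 1. Relays are weightless, so they pass to the lighter tree unless a car hangs from them. Re-optimization then makes the clients choose. The falling payments allow the same cars to cross again and again while the value decreases.

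Put

$$\ell=4m+1,\quad N=K\ell,\quad J=4\ell,\quad \Gamma=4NX,\quad C=40mNX.$$

Note that $\ell$ and $N$ are odd. Let $h_t=a$ for even $t$ and $h_t=b$ for odd $t$. *Side* $h_t$ means the tree with that root.

The cars are $z_1,\dots,z_{J+N-1}$, and we put $z_{t+N}=z_t$ for $t\ge J$. An index $t\ge1$ belongs to stage $k$ if $k\ell\le t<(k+1)\ell$. The cars of stage $k$ are divided into *trains*:

- the cars with $t-k\ell$ even form the *spacer*;
- the two cars with $t-k\ell\in\{4j-3,4j-1\}$ form the train of the $j$th client of $B_k$.

Each train is ordered by index, and its last car is its *head*. The key $c_0$ is identified with the head of the last client of $B_2$. Every other relay is a separate *relay node*.

There are four classes of edges, defined for the stages $0,\dots,K+3$. Ties are broken in the order of the classes.

1. Each relay node is joined to both roots with weight 0. For $c_k$, $1\le k\le K+3$, the edge to $h_{k+1}$ comes first.
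2. Consecutive cars of a train are joined with weight 0.
3. The head of a client is joined with weight 0 to the relays on its list, in list order. After these it is joined to both roots, with weight $N$ times its price. The head of the spacer of stage $k$ is joined with weight 0 to $h_k$ and then to $h_{k+1}$. The edges defined for $B_0$ come last in this class.
4. The first car $z_t$ of each train, except $z_J$, has the *entry edge* $z_{t-2}z_t$, where $z_{-1}=a$ and $z_0=b$. There are two more entry edges, $gz_J$ and $bz_{J+1}$. An entry edge weighs $\Gamma$ if it enters a client, and 0 if it enters a spacer.

Let $y_t=\Gamma$ if $z_t$ is the first car of a client, and $y_t=0$ otherwise. With $P_{-2}=P_{-1}=0$, define for $t$ in stage $k\le k^*$

$$D_t=C-2t-N(P_{k-2}+P_{k-1})-\sum_{s<t,\ s\text{ in stage }k}y_s.\tag{2}$$

By Lemma 2(i), $D_{t+N}=D_t$ for $t\ge J$ in this range, and we extend $D_t$ periodically. Give $z_t$ the mass

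$$\omega_t=D_t-y_t-1.$$

Since $2(J+N)+6NX+m\Gamma+1<C/2$, we have

$$D_t<C,\qquad \omega_t>C/2.\tag{3}$$

Moreover $D_{J+1}=D_J-2$, and

$$D_t\le D_J-4\quad\text{if }t\ge2\text{ and }z_t\notin\{z_J,z_{J+1}\}.\tag{4}$$

To check (4), note that $D_J=C-2J-2NX$. For $2\le t<J$, the last two terms of (2) subtract at least $3NX$, and $NX\ge2J$. In stages $4,\dots,K+2$ we have $P_{k-2}+P_{k-1}=2X$ and $t\ge J+2$. In stage $K+3$ this sum is $2X-1$, but $2(t-J)\ge2(K-1)\ell\ge N+4$.

**Lemma 3.** *Suppose that no train is split between the sides. After re-optimization, every relay node is a child of a root, and every car other than a head is a child of the next car of its train. Each head hangs from the first relay on its list that lies on its side, or from the root if there is none.*

**Proof.** Apply Kruskal's method to one side. After classes 1 and 2, the components are the trains and one component containing the root and the relay nodes.

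The weight-0 edges of class 3 then attach trains to the root component as stated. This includes the trains of $B_0$, because the train of $c_0$, if present, has price 0 and is attached before them.

An entry edge of weight 0 meets only spacers, clients of price 0, a root or $g$, so it is rejected. The remaining trains are attached by their root edges, which weigh at most $3NX<\Gamma$. ∎

The same argument with $a$ and $b$ identified determines the Prim start $F^0$ of $H$. Each batch $B_k$, $k\le K+3$, hangs from its key on side $h_{k+1}$, and the spacer of stage $k$ hangs from $h_k$. Thus $z_t$ starts on side $h_t$ for $t<J+N$. We complete $H$ by giving one root a mass such that side $b$ of $F^0$ is heavier by $D_1$.

## 5. Behaviour of the heuristic on $H$

**Lemma 4.** *Every run on $H$ from $F^0$ makes exactly $k^*+1$ re-optimizations that change the forest. Before the last of them, the gap is less than $C$, and it is at most $D_J$ whenever side $a$ is heavier. After the last of them no switching is improving, and side $a$ is heavier by $D_J+N$ if the answer is 'yes' and by $D_J$ otherwise.*

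**Proof.** A switching that carries no car moves a single relay leaf. We call it *idle*. It has cost 0 and changes neither tree weight. One is available whenever the heavier tree has a relay leaf.

By *move $t$* we mean a switching of $z_t$ from side $h_t$ to side $h_{t+1}$ that carries no other car, deletes an edge of weight 0 and inserts one of weight $y_t$. We show that, apart from idle switchings, the run performs the moves of stages $0,\dots,k^*$ in order, with one re-optimization after each stage.

Call a batch *resting* if all its heads hang from its key. The induction hypothesis at the beginning of stage $k$, whose first index is $t$, is as follows.

(a) The earlier moves have been made, and side $h_t$ is heavier by $D_t$.

(b) The forest has the form given in Lemma 3. The heads of $B_{k-1}$ and $B_{k-2}$, where these exist, hang from the relays chosen in those stages, or from a root if they paid. All other batches are resting.

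(c) If $z_t=z_J$, then $g$ is on the lighter side.

This holds for $k=0$. Consider a moment of stage $k$, and now let $t$ be the index of the next move, allowing $t=(k+1)\ell$ at the end of the stage.

*The gaps.* Move $s$ has cost $D_s-1$. Made at gap $D_s$, it leaves the other side heavier by $\omega_s-1=D_s-y_s-2$, which is $D_{s+1}$ within a stage. So the gap decreases during the stage, and it stays below the mass of every car already moved in the stage.

At the end of the stage the gap is

$$D'=C-2t-N(P_{k-2}+P_{k-1})-m\Gamma.$$

For this $t$, put

$$D''=C-2t-N(P_{k-1}+P_k).$$

If $k<k^*$, then $D''=D_t$. If $k=k^*$, then $t=J+2^nN$ is even, $z_t=z_J$, and

$$D''=D_J+N(1-P_{k^*}).\tag{5}$$

In both cases $D''-D'\ge\Gamma-3NX\ge3N$, so $D'<D_t-1$.

*Only $z_t$ can be switched.* Take an improving switching that is not idle. By (3) it carries exactly one car $z$, and by the preceding paragraph $z$ has not moved in this stage. So $z$ still has its parent from (b).

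The switched subtree is rooted at $z$. This is clear if the parent of $z$ is a car or a root. Otherwise $z$ is a client head whose first car has left. It then belongs to $B_k$ with $k\ge1$ and hangs from $c_k$. The last client of $B_{k-1}$ also hangs from $c_k$, so $c_k$ is not in the switched subtree.

We claim that $z\in\{z_t,z_{t+1}\}$. There are three cases.

- Suppose $z$ is not a first car. Then its predecessor in the train has moved in this stage, which gives the claim.
- Suppose $z$ is a first car other than $z_J,z_{J+1}$. Its only possible cut edge is its entry edge $z_{s-2}z_s$. The ends of this edge are on different sides only when $z_s$ is one of the next two cars to move.
- Suppose $z\in\{z_J,z_{J+1}\}$. Here $t\ne1$, since at $t=1$ the car $z_J$ is on the lighter side and $z_{J+1}$ has no cut edge. The cost is at least $D_J-3$, so (4) forces $z_t\in\{z_J,z_{J+1}\}$. As $z$ has not moved in this stage, the claim follows.

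Since $z_{t+1}$ is on the lighter side, $z=z_t$. Each cut edge at $z_t$ weighs either $y_t$ or at least $y_t+N$. So the cost is either $D_t-1$ or greater than $D_t$. Within the stage, the switching is therefore move $t$. At the end of the stage, where the gap is $D'$, only idle switchings are improving.

*Move $t$ is available within the stage.* The car $z_t$ has a cut edge of weight $y_t$. For $z_J$ this follows from (c). For $z_{J+1}$ it holds because, after stage 3, its neighbours $z_{J-1}$ and $b$ are on different sides. For any other car it is the edge to $z_{t-2}$.

At the beginning of the stage, the only cars below $z_t$ were the earlier cars of its train, and these have left. This holds for $c_0$ too, since $B_0$ is not resting in stage 2.

A car arriving on this side could get below $z_t$ only if some arriving car were attached to the train of $z_t$, or to a relay node hanging from it. One of the two trains involved would be the spacer of stage $k$, and the other a client of $B_k$. Such trains are not adjacent. They also have no common relay neighbour: the only relay node adjacent to a spacer is $g$, which meets the spacer of stage 4 and only clients of $B_{K+2}$.

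Hence $z_t$ carries no other car. Its parent edge weighs 0 by (b), so move $t$ is available and improving. Step 2 therefore performs all moves of the stage, and it ends when the heavier tree has no relay leaf.

*The re-optimization.* The heavier side is now $h_{k+1}$, and it contains $B_{k-1}$. The batches $B_{k-2}$, $B_k$ and $B_{k+1}$ are on the lighter side. The relay nodes on the heavier side are exactly those from which a car of that side hangs. They are:

- the relay nodes in $S_{k-1}$;
- the relay nodes that are keys of batches resting on that side;
- $g$, if the stage began with $z_J$.

In the last case $g$ is on no list of $B_k$ or $B_{k-1}$. The car $c_0$ is on the heavier side for $k=0$, in agreement with $S_{-1}$, and on the lighter side for $k=1,2$. Lemma 3 now gives the following.

- A relay on a list of $B_k$ is unavailable exactly when it lies in $S_{k-1}$. So these clients choose as in the program.
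- The key $c_{k-2}$ is on the lighter side, so $B_{k-2}$ comes to rest.
- The clients of $B_{k-1}$ keep their parents. The relays they skipped lie in $S_{k-2}$, which misses $S_{k-1}$ and contains no key but $c_{k-1}$. So those relays are on the lighter side.
- All other batches remain resting, and the spacers hang from the roots.

The weight of the heavier tree is unchanged. The lighter tree loses $m\Gamma+N(P_{k-2}-P_k)>0$, so the forest changes and the gap becomes $D''$. If the next car is $z_J$, then $g$ is on the heavier side exactly when $g\in S_{k-1}$, that is, when $k=k^*$. This proves (a)–(c) for stage $k+1$ when $k<k^*$.

After stage $k^*$, property (b) holds and the gap is (5), which is less than $C$. The next two cars are $z_J$ and $z_{J+1}$, so the case analysis above leaves only $z_J$ as a candidate. It has no cut edge, because $g$ is on its side. The heavier tree has no relay leaf either, so the run stops. The bounds on the earlier gaps follow from (3) and (4). ∎

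## 6. PSPACE-hardness and the number of iterations

We now magnify the small difference in the final gap into a factor of almost 2. Fix a rational $0<\varepsilon<1$. Let $\mu>C$ be the total weight of $H$, and put

$$\theta=D_J+1,\qquad U=100\mu,\qquad M=\lceil100U/\varepsilon\rceil.$$

The graph $G$ consists of $H$, two new roots $\alpha,\beta$, and nodes $p_1,p_2,p_3,q_1,q_2,q_3,r,r'$. The nodes $a,b$ are no longer roots. The new edges are listed in Table 1. Those of weight 0 precede the edges of $H$, in the order shown.

Table 1. The new edges

| Weight | Edges |
|---|---|
| $0$ | $\alpha b,\ \beta b,\ ab,\ \alpha a,\ br',\ \alpha r',\ p_2r,\ p_1q_1,\ p_2q_2,\ p_3q_3$ |
| $7U$ | $p_2p_3$ |
| $7U+1$ | $q_2q_3$ |
| $M$ | $\alpha p_1,\ p_1p_2$ |
| $M+1$ | $bq_1,\ q_1q_2,\ \alpha r$ |

The masses are $2U$ at each of $p_2$ and $r$, $6U$ at $r'$, $\theta$ at $p_3$, $\mu+1$ at $q_3$, and $2U+\mu+4-\theta$ at $\alpha$.

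**Lemma 5.** *In $G$ we have $M\le L\le w^*\le M+27U$. Every run from either start makes at least $2^n$ re-optimizations while its value is at least $2M$. Its final value is at most $M+27U$ if the answer is 'yes', and at least $2M$ otherwise.*

**Proof.** *The start.* Apart from pendant edges, the Prim start consists of $F^0$ and the edges

$$\alpha b,\quad ab,\quad br',\quad p_2r,\quad \alpha p_1,\quad p_1p_2,\quad p_2p_3,\quad p_iq_i\ \ (i=1,2,3).$$

Hence $L\ge M$. The greedy method takes $\alpha b$ first. After that $\beta$ cannot grow, so the method coincides with Prim's and gives the same forest.

The only cut edge is $\beta b$, and the run begins by switching $b$ to $\beta$. Let $\mu_0\le\mu$ be the total weight of $F^0$, and put $Z=2M+13U+\mu+4$. The sides $\alpha$ and $\beta$ now weigh $Z+\mu+1$ and $6U+\mu_0$.

The next three switchings are forced.

1. The only candidate is $q_1$, along $bq_1$. The gap becomes $M+7U+2\mu+4-\mu_0$.
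2. Switching $p_1$ would cost more than $M+11U$, so $q_2$ is switched along $q_1q_2$. The gap becomes $7U+2\mu+3-\mu_0$.
3. Switching $p_1$ or $p_2$ would cost more than $11U$, so $q_3$ is switched along $q_2q_3$, at cost $7U+\mu+2$.

The edges outside $H$ now weigh exactly $Z$ on each side, and side $\beta$ is heavier by $\mu_0$. Switching $r'$ or some $q_i$ costs more than $\mu$. So the only improving switching takes $a$, with its tree in $F^0$, to $\alpha$.

*The simulation.* From here the gap equals the gap within $H$. Switching $a$ or $b$ costs more than the gap. Switching a node outside $H$ costs more than $C$, with one exception: $p_3$ can leave side $\alpha$ along $p_3q_3$ at cost $\theta$. Re-optimization changes nothing outside $H$, and acts within $H$ as before.

By Lemma 4, the run follows a run on $H$ through all $k^*+1$ re-optimizations, with value at least $Z>2M$. If the answer is 'no', the last gap is $D_J<\theta$, and the run stops.

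*The descent.* If the answer is 'yes', the last gap is $D_J+N>\theta$, and $p_3$ is switched. Side $\beta$ is then heavier by

$$7U+\theta-(N-1).\tag{6}$$

We no longer track switchings inside $H$, whose edges contribute at most $\mu$ to either side. The node $b$ is never switched, since that would give a value at least the initial one. Table 2 lists all switchings of nodes outside $H$ from the heavier side. Its weights and costs are accurate to within $U/10$.

Table 2. The descent, with costs in parentheses

| Side $\alpha$ | Side $\beta$ | Improving | Not improving |
|---|---|---|---|
| $2M+6U$ | $2M+13U$ | $r'$ to $\alpha$ ($6U$) | $p_3$ ($7U$), $q_2$ ($7U$), $q_1$ ($M+7U$) |
| $2M+12U$ | $2M+7U$ | $p_2$, with $r$, to $q_2$ ($4U$) | $p_2$ to $p_3$ ($11U$), $r'$ ($6U$), $p_1$ ($M+4U$) |
| $M+8U$ | $2M+11U$ | $r$ to $\alpha$ ($M+2U$) | $p_2$ ($M+4U$), $q_1$ ($M+11U$) |
| $2M+10U$ | $2M+9U$ | $p_1$ to $q_1$ ($0$) | $p_1$ to $p_2$ ($M$), $r$ ($2U$), $r'$ ($6U$) |
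| $M+10U$ | $2M+9U$ | $p_2$ to $r$ ($2U$) | $p_1$ ($M$) |

This accuracy decides every entry except $p_3$ and $q_2$ in the first row. Their exact costs are at least $7U+\theta$. The gap in that row starts at (6) and cannot increase, so neither switching is improving.

In each row the improving switching remains available until it is made. Hence no re-optimization intervenes, and the run passes through the rows in order.

After the last row the gap is less than $M$, so $p_1$ stays on side $\beta$. Until $q_2$ is switched, side $\beta$ weighs at least $2M$ and side $\alpha$ at most $M+27U$. Switching $q_2$ to $p_2$ costs less than $8U$, so it remains improving. Thus $q_2$ is eventually switched, which deletes $q_1q_2$ and leaves a value of at most $M+27U$.

The forests of the descent are spanning forests of $G$ whatever the answer is. So $w^*\le M+27U$ in both cases. ∎

Since $27U\le0.27\,\varepsilon M$, we obtain the main result.

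**Theorem 1.** *For every fixed rational $0<\varepsilon<1$, it is PSPACE-hard to distinguish the following two kinds of two-root instances of MMSFP:*

(i) *every run from the Prim or the greedy start ends with value at most $(1+\varepsilon)L$;*

(ii) *every such run ends with value at least $(2-\varepsilon)w^*$.*

*Consequently, for either start and any rule for choosing switchings, it is PSPACE-hard to estimate the final value within any fixed factor less than 2.*

Here an estimate within a factor $\rho$ is a number $v$ such that the final value lies in $[v,\rho v]$. By Lemma 1, $L$ is an estimate within a factor 2, so the threshold is exact. If the rule is computable in polynomial space, so is the whole run. Deciding whether the final value is at most a given number is then PSPACE-complete.

**Theorem 2.** *For every fixed rational $0<\varepsilon<1$ and every $n\ge1$, there is a two-root instance with $O(n)$ nodes on which every run from either start makes at least*

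$$2^n=\Omega(W/\log^7W)$$

*iterations while its value is at least $(2-\varepsilon)w^*$. The instance can be chosen to be of either kind in Theorem 1.*

**Proof.** Let $\Phi$ be the identity, and choose the first bit of $\sigma$ according to the kind desired. By Lemma 2, $m$ and $N$ are $O(n)$, and so is the number of nodes. Then $C=O(n^22^n)$, and both $\mu$ and $M$ are $O(n^32^n)$.

The conversion of Section 2 multiplies the weights by $Q=O(n^4)$, so $2^n\le W=O(n^72^n)$. Lemma 5 completes the proof. ∎

## 7. Concluding remarks

We have shown that the $O(W)$ iteration bound of [11] cannot be improved by more than a polylogarithmic factor, whichever improving switchings are chosen. Stopping early can be costly too. On the instances of the first kind in Theorem 2, any polynomial cut-off returns almost twice the optimum for large $n$, although the full run ends almost at the optimum.

The exponential lower bound and Theorem 1 extend to complete graphs, since added edges heavier than $W$ are never used. These weights need not satisfy the triangle inequality, and the planar and Euclidean cases tested in [11] remain open.

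Our results concern the heuristic as specified, with re-optimization only after Step 2 has ended. They do not limit other algorithms for MMSFP. In particular, we do not know whether some forest at which the heuristic would stop can be found in polynomial time by other means.
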